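# Almost Optimal Anytime Conversion for Finite-Armed Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many bandit algorithms need the time horizon $T$ as an input. The doubling trick removes this requirement, but it can multiply the regret of an instance by $\log T$. We study how much must be lost when an arbitrary algorithm for $K$-armed stochastic bandits is made anytime, comparing on each instance with its largest regret over horizons up to $T$. We propose a black-box conversion that loses a factor $\mathcal O(K^2\log\log T)$ on all instances and at all times simultaneously, using $\mathcal O(K\log T)$ adaptively sized batches. It needs only i.i.d. observations and finite mean rewards.

We also prove lower bounds in the worst case over algorithms and instance classes. A factor $\Omega(K\log\log T)$ is necessary when $K\le\sqrt{\log T}$, and a factor $\Omega(\log\log T/\log\log\log T)$ is necessary even for two Gaussian arms. The price of an unknown horizon is therefore $\Theta(\log\log T)$ for every fixed $K\ge2$. For general $K$, we show that it is $\min\{K^2,\log T\}$ up to powers of $\log\log T$.

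## 1 Introduction

In a stochastic multi-armed bandit, an agent repeatedly chooses one of $K\ge2$ arms and receives an independent observation from it. Algorithms for this problem are often tuned to the number of steps, although that number is rarely known. A clinical trial may be closed early, and the traffic of an online experiment is hard to forecast. One then needs an *anytime* policy, which performs well whenever it is stopped.

Jin et al. (2021) studied the cost of an unknown horizon for one guarantee, asymptotically optimal regret in exponential families. They attained it with a dedicated algorithm, BABA, and showed that on a static grid it takes slightly more than order $\log\log T$ batches. An algorithm that knows the horizon may have many other guarantees. It may be minimax optimal, have logarithmic regret on most instances, and have bounded regret on instances with a special structure. We ask whether all of its guarantees can be kept at once.

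Let $\Delta_i$ be the gap of arm $i$ in an instance $\nu$, and let $T_i(n)$ be its number of pulls in the first $n$ steps. The regret of a policy $\sigma$ is $R_n(\sigma,\nu)=\sum_i\Delta_i\mathbb E[T_i(n)]$. A *base algorithm* is any sequence $\pi=(\pi_n)_{n\ge1}$ of policies, where $\pi_n$ is meant for horizon $n$. Its regret profile is

$$R^*_T(\pi,\nu)=\max_{n\le T}R_n(\pi_n,\nu).\tag{1}$$

This is the smallest regret bound for $\pi$ that is nondecreasing in the horizon. We say that $\sigma$ *matches $\pi$ within a factor $L$* on a class $\mathcal E$ up to time $T$ if

$$R_n(\sigma,\nu)\le L\cdot R^*_n(\pi,\nu)\qquad\text{for all }\nu\in\mathcal E\text{ and all }n\le T.\tag{2}$$

Let $\mathrm{Price}(K,T)$ be the infimum of all $L$ such that, for every class $\mathcal E$ of $K$-armed instances and every $\pi$, some $\sigma$ satisfies (2).

The doubling trick restarts $\pi$ with horizons $1,1,2,4,\dots$ and gives

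$$\mathrm{Price}(K,T)\le2+\log_2T.\tag{3}$$

It does suffer this loss, since it turns $\log T$ regret into $\log^2T$ regret (Besson & Kaufmann, 2018). This raises the first question:

*Can every finite-armed bandit algorithm be made anytime at a much smaller loss than $\log T$, on all instances at once?*

The classical guarantees have anytime versions that lose at most a constant factor, so one might expect the horizon to be worth only a constant. The second question is:

*Is some unbounded loss unavoidable, even for a policy designed with full knowledge of the class and of the base algorithm?*

We answer both questions in the affirmative for every fixed $K$, and we nearly determine the dependence on $K$.

**Contributions.**

- **(Upper Bound)** We propose QUORUM, a conversion that uses $\pi$ only as a black box. On every i.i.d. instance with finite means and at every time $T$, its regret is $\mathcal O(K^2\log\log T)\cdot R^*_T$, with no additive term. It uses $\mathcal O(K\log T)$ adaptively sized batches. A pathwise version of the bound holds at all times simultaneously, and so covers data-dependent stopping times.
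- **(Lower Bound in $T$)** For $K\le\sqrt{\log T}$, the price is $\Omega(K\log\log T)$. Already with two arms, there is a class on which bounded regret is compatible with $\mathcal O(\sqrt T)$ worst-case regret only if the horizon is known. Some classes of two-armed Gaussian instances force a loss of $\Omega(\log\log T/\log\log\log T)$.
- **(Lower Bound in $K$)** The price is $\Omega(\min\{K^2/\log K,\ \log T/(\log\log T)^2\})$. Thus the exponent of $K$ in our upper bound cannot be reduced, and the doubling trick becomes almost optimal at about $\sqrt{\log T}$ arms.

These bounds justify the factors $K^2$ and $\log\log T$ separately. We do not prove that their product is necessary.

## 2 Preliminaries

We begin with related work, and then fix the model and the notation.

### 2.1 Previous Results

**Anytime Algorithms.** The doubling trick appears in Auer et al. (1995). Besson & Kaufmann (2018) asked whether one restart schedule can preserve both minimax and logarithmic regret. They showed that geometric schedules preserve $\sqrt T$ but not $\log T$. Exponential schedules preserve $\log T$, but their bound for $\sqrt T$ degrades to $T^{b/2}$ with $b>1$. Anytime guarantees have therefore been obtained one algorithm at a time (Degenne & Perchet, 2016; Garivier et al., 2018; Jin et al., 2021). Some general-purpose algorithms, such as that of Dong & Ma (2022), take the horizon as an input.

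**Separations.** Knowing the horizon improves the minimax constant for two experts (Harvey et al., 2020). It also improves the attainable tail behavior of bandit regret (Salomon & Audibert, 2011). Our separations concern the order of the expected regret. They use structured classes, where bounded regret can be possible (Lattimore & Munos, 2014).

**Batched MAB.** Gao et al. (2019) and Ren et al. (2024) study batch complexity with a known horizon. Jin et al. (2021) and Kalkanlı & Özgür (2021) give anytime batched algorithms. Qiao & Wu (2026) consider batches imposed by the environment. Each of these works targets particular regret bounds rather than the whole profile (1).

**Techniques.** Feeding stored observations to a black-box algorithm is known from delayed feedback (Joulani et al., 2013). Boosting confidence with independent copies is classical (Jerrum et al., 1986). We add a rule for advancing the copies that turns first-moment bounds on pull counts into high-moment bounds. The lower bounds use the second-moment method for mixtures (Ingster & Suslina, 2003) and the folklore sharing of a secret bit by parities. The Gaussian bound is related to the iterated-logarithm cost of sequential testing (Farrell, 1964).

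### 2.2 Observation Model

An instance assigns to each arm $i$ a law $\nu_i$ on a standard Borel space and a finite mean reward $\mu_i$. We put $\Delta_i=\max_k\mu_k-\mu_i$, and we allow ties. Policies may use a random seed. We use the standard *table* representation (Lattimore & Szepesvári, 2020, Section 4.6). Each arm has an independent infinite table of i.i.d. entries, and its $\ell$-th pull reveals its $\ell$-th entry.

In two of our lower bounds, an observation is a Bernoulli reward together with an independent side signal. Such an instance can be written as an ordinary bandit.

**Proposition 1.** *A class with Bernoulli rewards and side signals is equivalent to a class in which only a reward in $[0,1]$ is observed and all gaps are halved.*

*Proof.* Let $B$ be the reward, $Y$ the signal, and $\phi$ a Borel injection of the signal space into $(0,1/4)$. With an independent fair sign $\xi$, use the reward $1/4+B/2+\xi\phi(Y)$. It is in one-to-one correspondence with $(B,Y,\xi)$, and its mean is $1/4+\mathbb E[B]/2$. $\square$

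### 2.3 Notations

We write $[m]=\{1,\dots,m\}$, and $\log$ is the natural logarithm. For a fixed instance, $u_i(n)$ is the expected number of pulls of arm $i$ in a full run of $\pi_n$, and $u_i^*(T)=\max_{n\le T}u_i(n)$. The symbols $c,C,T_0$ denote positive absolute constants. "Large $T$" means $T\ge T_0$.

## 3 The Proposed Algorithm

### 3.1 Overview

QUORUM stores all observations. In epoch $r$, it simulates the base algorithm with horizon $n_r$ on the stored data, and it pulls an arm only when the simulation runs out of observations of that arm. Its parameters are

$$n_r=2^{r-1},\qquad q_r=\big\lceil\log_2\big((r+1)^2/\delta\big)\big\rceil\ge2,\tag{4}$$

where $\delta\in(0,1]$. The choice $\delta=1$ suffices for expected regret.

With reuse, the number of real pulls is governed by the *maximum* demand of an epoch rather than by the sum of the demands. Reuse alone is not enough, however. Suppose that the run in epoch $r$ asks for a bad arm $r$ times with probability $1/r$, independently over epochs. Each epoch has expected demand one, but the expected maximum over $\log T$ epochs is of order $\log T$. QUORUM suppresses such rare demands by running many copies and serving an arm only when $q_r$ of them ask for it together.

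---

**Algorithm 1:** QUORUM

**Input:** a base algorithm $\pi$ for $K$ arms and a parameter $\delta$

Start with no stored entries. For $r=1,2,\dots$:

1. **Step I.** Move the cursor of each arm to the start of its table. Launch $2Kq_r$ copies of $\pi_{n_r}$ with fresh independent seeds.
2. **Step II.** Perform $Kn_r$ rounds. In each round, choose an arm $i$ requested by at least $q_r$ unfinished copies, and choose exactly $q_r$ of those copies, breaking ties by index. Give each of them in turn the next entry of table $i$, advancing the cursor each time.
3. **Step III (on demand).** Whenever Step II needs entry $\ell+1$ of an arm with only $\ell$ stored entries, pull that arm $\ell+1$ times in one batch and store the results.

---

### 3.2 Detailed Design

**Step I.** Each copy *requests* the arm that it would pull next, and waits until it is served. It is *finished* once it has received $n_r$ observations.

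**Purpose.** Resetting the cursors lets different epochs share observations. Within one epoch no entry is used twice, so the copies behave as independent runs.

**Step II.** Before any round, fewer than $Kq_rn_r$ entries have been handed out in the epoch. Hence fewer than $Kq_r$ copies are finished and more than $Kq_r$ are waiting. By the pigeonhole principle, a suitable arm always exists.

**Purpose.** No single copy can account for more than a $1/q_r$ fraction of the demand for an arm. A large demand therefore requires many independent runs to be unusual at once. The rule never estimates a mean or a gap.

**Step III.** The number of stored entries of each arm runs through $0,1,3,7,\dots$.

**Purpose.** Doubling keeps the number of batches logarithmic and at most doubles the number of pulls.

## 4 Main Results

We state the guarantees of Algorithm 1 first, and then the limits that apply to every anytime policy.

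### 4.1 Upper Bound

**Theorem 2** (Batch Complexity)**.** *Algorithm 1 starts at most $K(1+\log_2T)$ batches in its first $T$ steps.*

Let $q(T)=\lceil\log_2((2+\log_2T)^2/\delta)\rceil$, which is $\mathcal O(\log\log T+\log(1/\delta))$.

**Theorem 3** (Regret)**.** *Fix any base algorithm $\pi$, any $K$-armed instance $\nu$, and $\delta\in(0,1]$. There are random variables $Z_1,\dots,Z_K$ with $\mathbb P(Z_i>x)\le4\delta/x^2$ for all $x\ge2$ such that Algorithm 1 almost surely satisfies*

$$T_i(T)\le4eK\,q(T)\,Z_i\,u_i^*(T)\qquad\text{for all }i\in[K]\text{ and }T\ge1.\tag{5}$$

*Consequently, for every $T\ge1$,*

$$\mathbb E[T_i(T)]\le44K\,q(T)\,u_i^*(T)\qquad\text{and}\qquad R_T\le44K^2q(T)\,R_T^*(\pi,\nu).\tag{6}$$

Taking $x=2$ shows that, with probability at least $1-K\delta$,

$$\sum_i\Delta_iT_i(T)\le22K^2q(T)\,R^*_T(\pi,\nu)\qquad\text{for all }T.$$

A fixed-horizon guarantee in expectation thus becomes a time-uniform guarantee with high probability. If the base algorithm has nondecreasing bounds for each arm separately, then (6) transfers them with $K$ in place of $K^2$.

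**Comparison with Previous Work.** For fixed $K$, Theorem 3 reduces the loss (3) exponentially, and one conversion serves all regret rates at once. Unlike BABA, it is not tied to a distribution family or to a particular guarantee. On the other hand, it does not keep leading constants, and its grid is adaptive. Its larger batch count is close to necessary for fixed $K$. By the lower bound of Gao et al. (2019), a regret bound $\mathrm{polylog}(T)/\Delta_{\min}$ that is uniform in the gaps needs $\Omega(\log T/\log\log T)$ batches, even when $T$ is known.

### 4.2 Lower Bound

In the following theorems, $\sigma$ may be fully sequential and may depend on $\mathcal E$, $\pi$ and $T$.

**Theorem 4.** *For every $K\ge2$, there are a class $\mathcal E$ of $K$-armed instances with rewards in $[0,1]$, an instance $\nu^0\in\mathcal E$, and a base algorithm $\pi$ with the following properties.*

1. *For all $n$, we have $R_n(\pi_n,\nu^0)\le1$ and $\sup_{\nu\in\mathcal E}R_n(\pi_n,\nu)\le2\sqrt n$. Moreover, $\sup_nR_n(\pi_n,\nu)<\infty$ for each $\nu\in\mathcal E$.*
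2. *Let $T\ge T_0$ and $K\le\sqrt{\log T}$. If $R_n(\sigma,\nu)\le\sqrt n\log T$ for all $n\le T$ and $\nu\in\mathcal E$, then $R_T(\sigma,\nu^0)\ge cK\log\log T$.*

*In particular, $\mathrm{Price}(K,T)\ge cK\log\log T$ for such $K$ and $T$.*

Almost the same loss occurs within a one-parameter exponential family.

**Theorem 5.** *For every $T\ge T_0$, there are a finite class of two-armed Gaussian instances with unit variance and a base algorithm for which (2) requires*

$$L\ge c\,\frac{\log\log T}{\log\log\log T}.$$

The next theorem gives the dependence on the number of arms.

**Theorem 6.** *For all $K\ge2$ and $T\ge T_0$,*

$$\mathrm{Price}(K,T)\ge c\min\Big\{\frac{K^2}{\log K},\ \frac{\log T}{(\log\log T)^2}\Big\},$$

*even for finite classes with rewards in $[0,1]$.*

The proofs use only upper bounds on $R^*$ that are at least a positive constant. Up to constants, the lower bounds therefore remain true if $R^*$ is replaced by $1+R^*$ in (2).

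Combining (3) with Theorems 3, 4 and 6 gives the following.

**Corollary 7.** *For every fixed $K\ge2$, $\mathrm{Price}(K,T)=\Theta(\log\log T)$. For all $K\ge2$ and $T\ge T_0$,*

$$c\,\frac{\min\{K^2,\log T\}}{(\log\log T)^2}\ \le\ \mathrm{Price}(K,T)\ \le\ C\min\{K^2\log\log T,\ \log T\}.$$

## 5 Theoretical Analysis

This section proves the upper bounds. The lower bounds are proved in Appendices A–C.

### 5.1 Analysis of Batch Complexity

*Proof of Theorem 2.* The $b$-th batch on an arm begins with pull number $2^{b-1}$ of that arm. If it begins by time $T$, then $b\le1+\log_2T$. Summing over the arms gives the claim. $\square$

### 5.2 Analysis of Regret

Let $V_{i,r}$ be the number of rounds of epoch $r$ in which arm $i$ is chosen. The epoch reads exactly the first $q_rV_{i,r}$ entries of table $i$.

*Proof of Theorem 3.* Epoch $r\ge2$ starts only after epoch $r-1$ has read $Kq_{r-1}n_{r-1}\ge n_r$ distinct entries, each of which came from a real pull. Also $n_1=1$. So every batch that begins by time $T$ belongs to an epoch with $n_r\le T$, and such an epoch has $q_r\le q(T)$.

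A batch on arm $i$ in epoch $r$ is triggered by an entry of index $\ell+1\le q_rV_{i,r}$, and it brings the number of pulls of that arm to $2\ell+1$. Therefore

$$T_i(T)\le2q(T)\max_{r:\,n_r\le T}V_{i,r}.\tag{7}$$

Lemma 2 below states that $\mathbb E[V_{i,r}^{q_r}]\le(2eKu_i(n_r))^{q_r}$. In particular, $V_{i,r}=0$ almost surely if $u_i(n_r)=0$. With the convention $0/0=0$, define

$$Z_i=\sup_{r\ge1}\frac{V_{i,r}}{2eK\,u_i(n_r)}.$$

Then (7) gives (5). For $x\ge2$, Markov's inequality, a union bound and (4) give

$$\mathbb P(Z_i>x)\le\sum_{r\ge1}x^{-q_r}\le\frac4{x^2}\sum_{r\ge1}2^{-q_r}\le\frac{4\delta}{x^2}\sum_{r\ge1}\frac1{(r+1)^2}\le\frac{4\delta}{x^2}.$$

This step needs no independence between epochs. It follows that $\mathbb E[Z_i]\le2+\int_2^\infty4x^{-2}\,dx=4$. Since $16e<44$, the first part of (6) follows.

Finally, $\Delta_iu_i(n)\le R_n(\pi_n,\nu)$ for every $n$, so $\Delta_iu_i^*(T)\le R^*_T(\pi,\nu)$. Summing over the arms proves the second part. $\square$

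It remains to bound the moments of $V_{i,r}$. We first separate the copies.

**Lemma 1.** *The transcript of epoch $r$, consisting of its seeds, requests and delivered observations, has the same law as it would if every copy read from its own independent tables.*

*Proof.* The copy served next and the arm read next are functions of the seeds of epoch $r$ and of the entries already read in epoch $r$. They do not depend on earlier epochs or on how many entries are stored, because Step III supplies any missing entry. The epoch is therefore itself a bandit policy acting on the infinite tables, starting from their first entries.

Given its transcript so far, the next entry that it reads from arm $i$ has law $\nu_i$. The same conditional laws hold with private tables, and they determine the law of the transcript. $\square$

**Lemma 2** (Moment Amplification)**.** *For every arm $i$ and epoch $r$, $\mathbb E[V_{i,r}^{q_r}]\le(2eKu_i(n_r))^{q_r}$.*

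*Proof.* Write $q=q_r$, $V=V_{i,r}$, $u=u_i(n_r)$ and $M=2Kq$. By Lemma 1, we may use private tables. Let $X_a$ be the number of pulls of arm $i$ that copy $a$ would make if it ran to completion on its own tables. The variables $X_1,\dots,X_M$ are independent with mean $u$. Let $x_a\le X_a$ be the number of observations of arm $i$ that copy $a$ actually receives.

Each round on arm $i$ serves $q$ distinct copies. Hence

$$\sum_{a=1}^Mx_a=qV\qquad\text{and}\qquad x_a\le V\ \text{ for every }a.$$

After any $\ell<q$ copies are removed, the remaining $x_a$ thus sum to at least $(q-\ell)V$. Summing first over $a_q$, then over $a_{q-1}$, and so on, we get

$$q!\,V^q\le\sum_{a_1,\dots,a_q\text{ distinct}}x_{a_1}\cdots x_{a_q}\le\sum_{a_1,\dots,a_q\text{ distinct}}X_{a_1}\cdots X_{a_q}.$$

By independence, the last sum has expectation at most $(Mu)^q$. Since $q!\ge(q/e)^q$, we conclude that $\mathbb E[V^q]\le(eMu/q)^q=(2eKu)^q$. $\square$

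## 6 Conclusion

For a fixed number of arms, knowing the horizon of a stochastic bandit is worth a factor $\Theta(\log\log T)$ in the worst case, and one black-box batched conversion attains this order on all instances at once. With more arms the price grows almost quadratically, until it nearly meets the $\log T$ loss of the doubling trick. The constants in QUORUM are large, so its gain over doubling is asymptotic. Two gaps remain open: whether the coefficient of $\log\log T$ is of order $K$, $K^2$ or in between, and the factor $\log\log\log T$ for Gaussian arms.

## A Proof of the Lower Bound in $T$

The following standard lemma says that one change, placed at random among many independent locations, is hard to detect.

**Lemma 3.** *Let $Q_1,\dots,Q_J$ have densities $\Lambda_1,\dots,\Lambda_J$ with respect to $P$. Suppose that these densities are independent under $P$ and that $\mathbb E_P[\Lambda_j^2]\le B$ for all $j$. Then every event $A$ satisfies*

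$$\Big|\frac1J\sum_jQ_j(A)-P(A)\Big|\le\sqrt{B/J}.$$

*Proof.* The left side is at most $\mathbb E_P|J^{-1}\sum_j\Lambda_j-1|$. The average has mean one and variance at most $B/J$, so the Cauchy–Schwarz inequality gives the claim. $\square$

*Proof of Theorem 4.* We work with side signals and apply Proposition 1 at the end.

**The class.** For $j\ge1$, let

$$n_j=(j!)^{16},\qquad D_j=\sqrt{n_jn_{j+1}}=(j+1)^8n_j,\qquad\gamma_j=\frac1{4\sqrt{n_j}}.$$

Let $a(j)$ cycle through the arms $2,\dots,K$.

In $\nu^0$, arm 1 has mean $1/2$ and gives no signal. Every other arm has mean $1/4$, and its signal is an infinite sequence of fresh fair bits. The instance $\nu^j$ differs from $\nu^0$ in two ways:

- Arm $a(j)$ has mean $1/2+\gamma_j$, and the $j$-th bit of its signal is always 1.
- Each pull of arm 1 announces the number $j$ with probability $1/D_j$.

Let $\mathcal E=\{\nu^0,\nu^1,\dots\}$.

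**The base algorithm.** For $n_j\le n<n_{j+1}$, the policy $\pi_n$ pulls $a(j)$ until the $j$-th bit is 0. It then pulls arm 1. If a number $k$ is announced, it switches to $a(k)$ for good.

Its regret is at most $1/2$ on $\nu^0$, and it is zero on $\nu^j$. On $\nu^k$ with $k\notin\{0,j\}$, the first stage takes at most two pulls in expectation, so the regret is at most $1+\gamma_k\min\{n,D_k\}$. This is bounded in $n$. If $k>j$, then $n<n_k$ and $\gamma_kn\le\sqrt n/4$. If $k<j$, then $\gamma_kD_k=\sqrt{n_{k+1}}/4\le\sqrt n/4$. This proves part 1.

**Anytime policies.** Since Proposition 1 halves the gaps, we assume only that $R_n(\sigma,\nu)\le2\sqrt n\log T$ for all $n\le T$ and $\nu\in\mathcal E$. Let $J$ be the largest index with $n_{J+1}\le T$, so that $J=\Theta(\log T/\log\log T)$. Let $s=\lfloor\frac14\log_2\log T\rfloor$, and write $P_j$ for the law of the seed and the tables under $\nu^j$.

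Fix an arm $a\ge2$, and suppose for contradiction that $P_0(T_a(T)\le s)\ge1/2$. For large $T$, at least $\lfloor J/(2K)\rfloor\ge(\log T)^{1/3}$ indices $j\in(J/2,J]$ satisfy $a(j)=a$. For each of them, let $Q_j$ be $P_0$ conditioned on the $j$-th bit being 1 in the first $s$ entries of table $a$. The densities are independent and have second moment $2^s\le(\log T)^{1/4}$. By Lemma 3, for large $T$ one of these indices satisfies $Q_j(T_a(T)\le s)\ge1/4$.

Let $E=\{T_a(D_j)\le s\}$. Since $D_j\le T$, we have $Q_j(E)\ge1/4$. The event $E$ is determined by the seed, the first $s$ entries of table $a$, and the first $D_j$ entries of the other tables. On these entries, the bits have the same law under $P_j$ and $Q_j$. Each reward value of arm $a$ is at least $1/3$ as likely under $P_j$ as under $Q_j$. Under $P_j$, these entries contain no announcement with probability $(1-1/D_j)^{D_j}\ge1/4$. Hence

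$$P_j(E)\ge\frac{3^{-s}}4\,Q_j(E)\ge\frac1{16\sqrt{\log T}}.$$

In $\nu^j$, every arm other than $a$ has gap at least $\gamma_j$. Also $s\le D_j/2$ and $j>J/2$. For large $T$, therefore,

$$R_{D_j}(\sigma,\nu^j)\ge\frac{\gamma_jD_j}{2}P_j(E)\ge\frac{(j+1)^4\sqrt{D_j}}{128\sqrt{\log T}}>2\sqrt{D_j}\log T,$$

which is a contradiction.

Thus each arm $a\ge2$ has $\mathbb E_0[T_a(T)]\ge s/2$, and $R_T(\sigma,\nu^0)\ge(K-1)s/8$. Proposition 1 now gives part 2.

Finally, suppose that (2) holds with $L\le\frac12\log T$. Parts 1 and 2 then give $L\ge cK\log\log T$. If instead $L>\frac12\log T$, the same bound holds for large $T$ because $K\le\sqrt{\log T}$. $\square$

## B Proof of the Gaussian Lower Bound

*Proof of Theorem 5.* Set

$$L=\Big\lfloor\frac{\log\log T}{400\log\log\log T}\Big\rfloor,\qquad\rho=L^2,\qquad\Delta=\frac{\log\rho}\rho,\qquad J=\lfloor\log_\rho T\rfloor-3.$$

Let $n_j=\rho^{j+2}$ and $\epsilon_j=\sqrt{8\log\rho/n_j}$. Then $n_{J+1}\le T$. The class consists of the instances with mean vectors

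$$\theta^0=(0,-\Delta)\qquad\text{and}\qquad\theta^j=(\epsilon_j,\ \epsilon_j+1/n_j),\quad j\in[J].$$

For large $T$, we have $\epsilon_j+1/n_j\le\Delta\le1$.

**The base algorithm.** For $n_j<n\le n_{j+1}$ with $j\in[J]$, the policy $\pi_n$ first pulls arm 1 exactly $n_j$ times. If the average reward is at most $\epsilon_j/2$, it stays on arm 1. Otherwise it pulls arm 2 until the sum of the quantities $\text{reward}+\Delta/2$ over these pulls is at most $-\rho$, and then returns to arm 1 for good. For all other $n$, it pulls only arm 1.

Under either $\theta^0$ or $\theta^j$, the first test errs with probability at most $e^{-n_j\epsilon_j^2/8}=1/\rho$.

Under $\theta^0$, the sum on arm 2 has drift $-\Delta/2$. For $\ell\ge4\rho/\Delta$, it exceeds $-\rho$ after $\ell$ steps with probability at most $e^{-\ell\Delta^2/32}$. The expected length of this stage is thus at most $4\rho/\Delta+1+32/\Delta^2$. Multiplying by $\Delta/\rho$ gives

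$$R^*_T(\pi,\theta^0)\le40.\tag{8}$$

Under $\theta^j$, the drift is at least $\Delta/2$, so $\exp(-\Delta\cdot\text{sum})$ is a supermartingale. The sum ever reaches $-\rho$ with probability at most $e^{-\Delta\rho}=1/\rho$. The regret is therefore at most $1+(2/\rho)(n_{j+1}/n_j)=3$ for $n_j<n\le n_{j+1}$. It is at most 1 for $n\le n_j$, because the gap is $1/n_j$. Hence

$$R^*_{n_{j+1}}(\pi,\theta^j)\le3.\tag{9}$$

**Anytime policies.** Suppose that $\sigma$ satisfies (2) with this $L$, and write $P_j$ for the law under $\theta^j$. Let $b_0=0$, $b_j=12Ln_j$ and $s=\lceil1/(200\Delta^2)\rceil$. For large $T$, we have $s\le n_1$ and $b_j+s\le n_{j+1}$.

Let $A_j$ be the event that arm 2 receives its $s$-th pull before arm 1 receives its $(b_j+1)$-th pull. Then

$$\{T_1(n_{j+1})\le b_j\}\subseteq A_j\subseteq A:=\{T_2(T)\ge s\}.$$

By (2) and (9), $\mathbb E_j[T_1(n_{j+1})]\le3Ln_j$. Markov's inequality gives $P_j(A_j)\ge3/4$.

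Let $Q_j$ equal $P_0$, except that entries $b_{j-1}+1,\dots,b_j$ of table 1 have mean $\epsilon_j$. The event $A_j$ is determined by the seed, the first $b_j$ entries of table 1, and the first $s$ entries of table 2. On these entries, the KL divergence between $P_j$ and $Q_j$ is at most

$$\frac{b_{j-1}\epsilon_j^2}2+2s\Delta^2\le\frac{48L\log\rho}\rho+\frac1{100}+2\Delta^2\le\frac1{50}$$

for large $T$. By Pinsker's inequality, $Q_j(A)\ge Q_j(A_j)\ge3/4-1/10$.

The densities $dQ_j/dP_0$ depend on disjoint sets of entries, so they are independent. Their second moments are at most

$$e^{b_j\epsilon_j^2}=e^{192L\log L}\le\sqrt{\log T}.$$

Since $J\ge\log T/\log\log T$ for large $T$, Lemma 3 gives $P_0(A)\ge1/2$. It follows that

$$R_T(\sigma,\theta^0)\ge\frac{\Delta s}2\ge\frac{L^2}{800\log L}>40L$$

for large $T$. This contradicts (2) and (8). $\square$

## C Proof of the Lower Bound in $K$

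The construction has $m$ phases. In each phase, a policy that knows the horizon needs to consult only one random block of about $\log m$ arms, whereas an anytime policy must consult a constant fraction of $m$ arms. One of these arms is costly, and its identity is learned only after the phase.

**Lemma 4.** *Suppose that $w$ divides $m$ and $4^w\ge4m$. There are partitions $\mathcal P_1,\dots,\mathcal P_m$ of $[m]$ into blocks of size $w$ with the following property: for every $O\subseteq[m]$ with $|O|\le m/4$, some $\mathcal P_j$ has no block contained in $O$.*

*Proof.* Draw the partitions independently and uniformly. A fixed $O$ contains a block of a given partition with probability at most $m4^{-w}\le1/4$. It does so for all $m$ partitions with probability at most $4^{-m}$. A union bound over at most $2^m$ sets finishes the proof. $\square$

*Proof of Theorem 6.* Theorem 4 covers $K<24$, so assume $K\ge24$. Set

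$$m_0=\Big\lfloor\min\Big\{\frac K3,\sqrt{\frac{\log T}{12\log\log T}}\Big\}\Big\rfloor,\qquad w=\lceil\log_2m_0\rceil,\qquad m=w\lfloor m_0/w\rfloor.$$

For large $T$, we have $m\ge m_0/2\ge4$, and Lemma 4 applies. We show that (2) fails for $L=m^2/(32w)$, which implies the theorem. By Proposition 1, we may use side signals.

For $g\in[m]$, define

$$\rho=m^3,\qquad S=\lceil T^{2/3}\rceil,\qquad s_g=S\rho^{(m+2)(g-1)},\qquad\tau_g=\rho^{m+1}s_g.$$

Since $m(m+2)\log\rho\le3m^2\log\log T\le\frac14\log T$, all $\tau_g$ are at most $T$ for large $T$.

**The instances.** One arm is the *default* arm and one is the *exit* arm. The others are numbered $1,\dots,K-2$. Let $A_1=[m]$. For $g=1,\dots,m$, draw $d_g$ uniformly from $A_g$, and for $g<m$ put

$$A_{g+1}=(A_g\setminus\{d_g\})\cup\{m+g\}.$$

The arms $d_1,\dots,d_m$ are distinct. Transport $\mathcal P_j$ to a partition $\mathcal P_{g,j}$ of $A_g$ by the increasing bijection. Independently for each $(g,j)$, draw bits $(y_{g,j,i})_{i\in A_g}$ uniformly, subject to every block of $\mathcal P_{g,j}$ having even parity. These sets and bits are fixed parts of the instance.

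Independently for each $g$, a pull of any arm $i$ emits a *$g$-message* with probability $1/s_g$. The message contains $g$ and $A_g$. If $i\in A_g$, it also contains $(y_{g,j,i})_{j\in[m]}$. The reward of arm $i$ is Bernoulli with mean $1/2-\Delta_i$. There are two kinds of instances:

- In a *null* instance, arm $d_g$ has gap $m/(ws_g)$ for each $g$, and the exit arm has gap $m^2/S$. All other arms have gap zero.
- In a *$(g,j)$-instance*, the bits $(y_{g,j,i})_i$ are instead drawn with odd parity on every block of $\mathcal P_{g,j}$. The exit arm has gap zero, and all other arms have gap $1/(\rho^js_g)$.

The class consists of all instances that can arise in this way, and it is finite.

**The base algorithm.** Let $\rho^js_g<n\le\rho^{j+1}s_g$ with $g,j\in[m]$. The policy $\pi_n$ pulls the default arm until it sees a $g$-message. It then picks a uniform block of $\mathcal P_{g,j}$ and pulls each arm of the block until that arm emits a $g$-message. It commits to the exit arm if the bits $y_{g,j,i}$ of the block have odd parity, and to the default arm otherwise. For all other $n$, it pulls only the default arm.

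On a null instance, each arm of $A_g$ is pulled at most $(w/m)s_g$ times in expectation, and $A_g$ contains none of $d_1,\dots,d_{g-1}$. The regret is thus at most $\sum_{h\ge g}s_g/s_h\le2$. So $R^*_T\le2$ on every null instance.

On a $(g,j)$-instance, the regret is at most 1 for $n\le\rho^js_g$, by the size of the gaps. For $\rho^js_g<n\le\rho^{j+1}s_g$, the expected number of pulls of non-exit arms is at most $(w+1)s_g\le\rho^js_g$. So $R^*_{\rho^{j+1}s_g}\le1$ on every $(g,j)$-instance.

**Removing the rewards.** Suppose that $\sigma$ satisfies (2). Let $P_0$ and $P_{g,j}$ be the joint laws of the random instance and the first $T$ steps. Let $\bar P_0$ and $\bar P_{g,j}$ be the same laws with all rewards replaced by fair bits.

All gaps are at most $m^2/S$, and the KL divergence of $\mathrm{Bernoulli}(1/2-x)$ from $\mathrm{Bernoulli}(1/2)$ is at most $4x^2$. By the chain rule and Pinsker's inequality, each law is within total variation

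$$\eta=\sqrt{2T}\,m^2/S$$

of its barred version. Since $m^2\le\log T$, we have $(m+1)\eta\le1/16$ for large $T$.

**Many arms must be consulted.** Fix $g$. Let $O_g$ be the set of arms in $A_g$ that have emitted a $g$-message by time $\tau_g$. Let $G$ be the event that the exit arm is pulled at most $S$ times by then.

Outside $G$, the exit arm contributes at least $m^2$ to $\sum_i\Delta_iT_i(T)$ on a null instance. On $G$, a $(g,j)$-instance has $\sum_i\Delta_iT_i(\rho^{j+1}s_g)\ge\rho/2$. Hence (2) and Markov's inequality give

$$P_0(G^c)\le\frac{2L}{m^2}\le\frac1{16},\qquad P_{g,j}(G)\le\frac{2L}\rho\le\frac1{16m}.\tag{10}$$

Let $E_j$ be the event that $G$ holds and $O_g$ contains no block of $\mathcal P_{g,j}$. We claim that $\bar P_0(E_j)=\bar P_{g,j}(E_j)$. Condition on $d_1,\dots,d_m$ and fix a history up to time $\tau_g$ that lies in $E_j$. Its probability is a product of factors for the policy's choices, the rewards, the message times and the revealed bits. Only the last factor could differ between the two laws. It does not, because the bits on a proper subset of a block are uniform under either parity. This proves the claim.

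By Lemma 4 and (10),

$$\bar P_0(|O_g|\le m/4)\le\bar P_0(G^c)+\sum_{j=1}^m\bar P_{g,j}(G)\le\frac1{16}+\frac1{16}+(m+1)\eta\le\frac3{16}.\tag{11}$$

**The costly arm cannot be avoided.** Let $F$ be the event that no $h$-message with $h>g$ appears by time $\tau_g$. Then

$$\bar P_0(F^c)\le\tau_g\sum_{h>g}\frac1{s_h}\le\frac2\rho\le\frac1{16}.$$

Under $\bar P_0$, the likelihood of a history in $F$ depends on the instance only through $A_1,\dots,A_g$ and the bits of phases $1,\dots,g$. Given these and such a history, $d_g$ is still uniform on $A_g$. Together with (11), this gives

$$P_0(d_g\in O_g)\ge\frac14\,\bar P_0\big(F\cap\{|O_g|>m/4\}\big)-\eta\ge\frac14\cdot\frac34-\eta\ge\frac18.$$

On each instance, the expected number of $g$-messages from arm $d_g$ by time $\tau_g$ equals $\mathbb E[T_{d_g}(\tau_g)]/s_g$. This is at least the probability that $d_g\in O_g$. Averaged over null instances, the regret at time $T$ is therefore at least

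$$\sum_{g=1}^m\frac m{ws_g}\,\mathbb E_0[T_{d_g}(\tau_g)]\ge\frac mw\sum_{g=1}^mP_0(d_g\in O_g)\ge\frac{m^2}{8w}=4L.$$

But (2) bounds this regret by $2L$ on every null instance, which is a contradiction. $\square$
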